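\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title[Optimal Hausdorff stability for an arbitrary convex body]{The optimal Hausdorff stability of the Wulff and Brunn--Minkowski inequalities for an arbitrary convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every convex body $W\subset\R^n$, $n\ge3$, we determine how far from $W$, in the Hausdorff distance, a convex body with small Wulff or Brunn--Minkowski deficit can be. Up to absolute constants, the answer is the distance from $W$ to its floating body if $n\ge4$, and is given by a capacitary sum over the caps of $W$ if $n=3$.
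\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $W\subset\R^n$ be a convex body with support function $h_W$, and let $P_W(K):=\int_{\partial K}h_W(\nu_K)\,d\cH^{n-1}$ be the associated anisotropic perimeter. On the class
\[
 \cA:=\{K\subset\R^n:\ K\text{ is a convex body and }|K|=|W|\},
\]
the Wulff inequality and the Brunn--Minkowski inequality assert that the deficits
\begin{equation}\label{eq:deficits}
 \delta_W(K):=\frac{P_W(K)}{P_W(W)}-1,
 \qquad
 \beta_W(K):=\left(\frac{|\frac12(K+W)|}{|W|}\right)^{1/n}-1
\end{equation}
are nonnegative, and that they vanish only on the translates of $W$. If $W$ is the unit ball $B$, then $\delta_W$ is the isoperimetric deficit. The stability problem asks how far from $W$ a body with small deficit can be.

When the distance is the volume of the symmetric difference, the answer is the square root of the deficit for every $W$. After the work of Esposito, Fusco and Trombetti~\cite{EFT}, this was proved by Figalli, Maggi and Pratelli~\cite{FMP}; see \cite{BJ} and \cite{FHT} for the Brunn--Minkowski inequality without convexity.

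For the Hausdorff distance the answer depends on $W$, except in the plane, where the subject goes back to Bonnesen~\cite{Bonnesen} and where the optimal sets for $W=B$ were found by Alvino, Ferone and Nitsch~\cite{AFN}. Diskant~\cite{Diskant} proved a bound of order $\delta^{1/n}$ for all convex bodies; see also Groemer~\cite{Groemer} and \cite[Sec.~7.2]{Schneider}. This is still the general estimate used in applications, for instance in~\cite{BMR}. For the ball, Fuglede~\cite{Fuglede} found the better, and optimal, orders
\begin{equation}\label{eq:fuglede}
 (\delta\,|\log\delta|)^{1/2}\quad\text{if }n=3,
 \qquad
 \delta^{2/(n+1)}\quad\text{if }n\ge4.
\end{equation}
Bove, Croce and Pisante~\cite{BCP} interpreted the logarithm as the capacity of a small disk on the sphere, and used this to prove that a Hausdorff isoperimetric ratio in $\R^3$ has a minimizer. These arguments rest on a second-order expansion of the perimeter. Neumayer~\cite{Neumayer} extended the expansion to smooth and uniformly convex $W$, but for a general body it is not available.

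In this paper we find the optimal order for every convex body. To obtain affinely invariant statements we use the Hausdorff distance in the norm with unit ball $W-W$, namely
\[
 d_W(K,L):=\max_{u\neq0}\frac{|h_K(u)-h_L(u)|}{w_W(u)},
 \qquad w_W(u):=h_W(u)+h_W(-u).
\]
The ratio of the Euclidean Hausdorff distance to $d_W$ lies between the minimal width and the diameter of $W$. Writing $x_K$ for the barycenter of $K$, we consider the analogues of the asymmetries of \cite{BCP} and of \cite{Fuglede},
\[
 \lambda_*(K):=\min_{x\in\R^n}d_W(K,W+x),
 \qquad
 \lambda_G(K):=d_W(K-x_K,W-x_W),
\]
and the moduli of stability
\begin{align*}
 \omega_W(\eps)&:=\sup\{\lambda_*(K):\ K\in\cA,\ \delta_W(K)\le\eps\},\\
 \Omega_W(\eps)&:=\sup\{\lambda_G(K):\ K\in\cA,\ \beta_W(K)\le\eps\}.
\end{align*}
The concavity of $s\mapsto|(1-s)K+sW|^{1/n}$ gives $\beta_W\le\delta_W/2$. Hence $\omega_W\le\Omega_W$.

Let $W_\eps$ be the convex floating body of $W$ (see \cite{BL} and \cite{SW}), obtained by removing all the caps of volume $\eps|W|$. We will prove that
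\begin{equation}\label{eq:intro-main}
 c\,d_W(W,W_\eps)\le\omega_W(\eps)\le\Omega_W(\eps)\le C\,d_W(W,W_\eps)
 \qquad(n\ge4,\ 0<\eps\le16^{-n}),
\end{equation}
where $c,C>0$ depend neither on $W$ nor on $n$. Thus the cheapest way to move away from $W$ is, up to a constant, to cut off one cap. The upper bound also holds for the convex hull of any compact set with small Brunn--Minkowski deficit.

Dimension three is critical. Caps of many sizes can then contribute at the same time, and the moduli are given by a sum which resembles Wiener's series in potential theory. For the ball all its terms are comparable, and their number is the logarithm in \eqref{eq:fuglede}.

As a consequence, Fuglede's orders \eqref{eq:fuglede} cannot be improved for any convex body, and they hold exactly when the Gauss curvature of $W$ is bounded from above. Diskant's order is optimal exactly when $W$ has a vertex. Every intermediate exponent occurs among the $\ell_p$ balls. We do not determine the best constants or the optimal sets.

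The upper bound has two ingredients. The first is an estimate in a fixed direction, extracted from the Kneser--S\"uss proof of the Brunn--Minkowski inequality, which is also the starting point of~\cite{Groemer}. The second says that the smallest caps give the main contribution to this estimate if $n\ge4$. To prove it with an absolute constant we use an argument of Klartag~\cite{Klartag}. In dimension three we need in addition a second slicing, across the edges of $W$, and a competitor which involves many scales.

\section{Main results}
\label{sec:results}

In this section we state the results, and we deduce the case $n\ge4$ from two estimates and an explicit competitor. Throughout, $n\ge3$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line, and $a\simeq b$ means $ca\le b\le Ca$.

For $u\ne0$ and $t\in[0,1]$, let
\[
 \Gamma_u(t):=\{x\in W:\ x\cdot u\ge h_W(u)-t\,w_W(u)\},
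 \qquad
 v_u(t):=\frac{|\Gamma_u(t)|}{|W|}.
\]
We call $t$ the depth of the cap $\Gamma_u(t)$, and we denote its base by $S_u(t)$. The cap contains a translate of $tW$, so
\begin{equation}\label{eq:trivial}
 t^n\le v_u(t)\le1-(1-t)^n.
\end{equation}
Let $t_u$ be the inverse function of $v_u$, and set
\[
 \tau(v):=\max_{u\ne0}t_u(v).
\]
This is the depth of the deepest cap of relative volume $v$.

\begin{theorem}
\label{thm:high}
Let $n\ge4$, let $W\subset\R^n$ be a convex body, and let $0<\eps\le16^{-n}$. Then
\[
 \omega_W(\eps)\simeq\Omega_W(\eps)\simeq\tau(\eps).
\]
Moreover, every compact set $A$ with $|A|=|W|$ and $\beta_W(A)\le\eps$ satisfies
\[
 d_W(\conv A-x_A,\,W-x_W)\le C\tau(\eps).
\]
\end{theorem}

For $n=3$, set
\[
 D_u(t):=S_u(t)-S_u(t),
 \qquad
 \rho_u(t):=\frac{t^2}{v_u(t)}.
\]
We say that $0<t_1<\dots<t_N\le1/2$ is a \emph{chain} in the direction $u$ if
\begin{equation}\label{eq:chain}
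 \frac{D_u(t_k)}{t_k}\supset2\,\frac{D_u(t_{k+1})}{t_{k+1}}
 \qquad\text{for }1\le k<N.
\end{equation}
In words, each cap is at least twice as flat as the next one in every direction. We define
\[
 \cR_W(\eps):=\sup\sum_{k=1}^N\rho_u(t_k),
\]
where the supremum is taken over all directions $u$ and all chains with $v_u(t_1)\ge\eps$. One may think of the $\rho_u(t_k)$ as resistances in series. Condition \eqref{eq:chain} makes a range of scales on which $W$ looks like an edge count only once.

\begin{theorem}
\label{thm:three}
Let $W\subset\R^3$ be a convex body, and let $0<\eps\le16^{-3}$. Then
\[
 \omega_W(\eps)\simeq\Omega_W(\eps)\simeq\sqrt{\eps\,\cR_W(\eps)}.
\]
\end{theorem}

Theorem~\ref{thm:three} is proved in Section~\ref{sec:three}, and the following consequences in Section~\ref{sec:corollary}. We denote by $\mu_W$ the surface area measure of $W$. A vertex is a boundary point whose normal cone has nonempty interior.

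\begin{corollary}
\label{cor:main}
Let $W\subset\R^n$ be a convex body, and let $0<\eps\le16^{-n}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item One has $c\,\omega_B(\eps)\le\omega_W(\eps)\le C\eps^{1/n}$. Moreover, $\omega_B(\eps)\simeq(\eps|\log\eps|)^{1/2}$ if $n=3$, and $\omega_B(\eps)\simeq\eps^{2/(n+1)}$ if $n\ge4$.
\item One has $\omega_W(\eps)=O(\omega_B(\eps))$ as $\eps\to0$ if and only if $\mu_W\ge\gamma\,\cH^{n-1}$ on $\mathbb S^{n-1}$ for some $\gamma>0$.
\item One has $\omega_W(\eps)=o(\eps^{1/n})$ as $\eps\to0$ if and only if $W$ has no vertex.
\item If $W$ is the unit ball of $\ell_p^n$, then, as $\eps\to0$, $\omega_W(\eps)$ has the order of $\eps^{p/(n-1+p)}$ for $1\le p<2$, and the order of $\omega_B(\eps)$ for $2\le p<\infty$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:high} rests on the next two propositions, which are proved in Section~\ref{sec:estimates}. The first bounds the displacement of one supporting hyperplane in terms of the caps parallel to it.

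\begin{proposition}
\label{prop:direction}
Let $A$ be a compact set with $|A|=|W|$ and $x_A=x_W$. Assume that $|\frac12(A+W)|<(1+\sigma)|W|$, where $0<\sigma<4^{-n-1}$, and set $v_0:=2^{n+1}\sigma$. Then, for every $u\ne0$,
\[
 \frac{|h_A(u)-h_W(u)|}{w_W(u)}
 \le4\,t_u(4^{n+1}\sigma)+v_0
 +6\left(\sigma\int_{v_0}^1\frac{t_u(v)^2}{v^2}\,dv\right)^{1/2}.
\]
\end{proposition}

The second says that $\tau$ never grows faster than it does for the ball. This is false for a single function $t_u$, as the caps parallel to a facet show.

\begin{proposition}
\label{prop:growth}
For $0<v'\le v\le1$ one has
\begin{equation}\label{eq:growth}
 \tau(v)\le C\left(\frac v{v'}\right)^{2/(n+1)}\tau(v').
\end{equation}
In particular, since $\tau(1)=1$, one has $\tau(v)\ge c\,v^{2/(n+1)}$.
\end{proposition}

\begin{remark}
By Gr\"unbaum's inequality~\cite{Grunbaum}, the barycenter of a cap of relative volume $e\eps$ belongs to $W_\eps$. Hence $\tau(\eps)\le d_W(W,W_\eps)\le\tau(e\eps)$, and \eqref{eq:intro-main} follows from Theorem~\ref{thm:high} and \eqref{eq:growth}. Note also that $\tau(16^{-n})\ge c$. The restriction on $\eps$ therefore excludes only a range in which the moduli are not small.
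\end{remark}

The competitor is $W$ with its deepest cap removed.

\begin{proposition}
\label{prop:competitor}
For $0<\eps\le1$ one has $\omega_W(\eps)\ge c\,\tau(\eps)$.
\end{proposition}

\begin{proof}
Widths are invariant under translations, so every $K\in\cA$ satisfies
\begin{equation}\label{eq:width}
 2\lambda_*(K)\ge1-\frac{w_K(u)}{w_W(u)}\qquad\text{for all }u\ne0.
\end{equation}
Let $v\le1/2$, choose $u$ with $t_u(v)=\tau(v)$, and let $K_0$ be the closure of $W\setminus\Gamma_u(\tau(v))$. Then $K:=(1-v)^{-1/n}K_0$ belongs to $\cA$. Mixed volumes are monotone, so $P_W(K_0)\le P_W(W)$ and $\delta_W(K)\le2v$. Since $(1-v)^{-1/n}\le1+v$, inequality \eqref{eq:width} gives $2\lambda_*(K)\ge\tau(v)-v$.

Take $v=c_1\eps$, with $c_1$ a small absolute constant. By Proposition~\ref{prop:growth}, $\tau(v)\ge c\sqrt v\ge2v$ and $\tau(v)\ge c\,\tau(\eps)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
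Since $\omega_W\le\Omega_W$, by Proposition~\ref{prop:competitor} it is enough to prove the last assertion. We translate $A$ so that $x_A=x_W$, and we set $\sigma:=2n\eps$. Then
\[
 (1+\eps)^n<1+\sigma,
 \qquad
 \sigma\le v_0\le4^{n+1}\sigma<16^n\eps\le1,
\]
so Proposition~\ref{prop:direction} applies. Since $2/(n+1)\le2/5$, inequality \eqref{eq:growth} gives
\[
 \sigma\int_{v_0}^1\frac{\tau(v)^2}{v^2}\,dv
 \le C\tau(v_0)^2\,v_0\int_{v_0}^\infty\left(\frac v{v_0}\right)^{4/5}\frac{dv}{v^2}
 \le C\tau(v_0)^2.
\]
Moreover $v_0\le C\tau(v_0)$. Therefore $d_W(\conv A,W)\le C\tau(16^n\eps)$. Finally, \eqref{eq:growth} yields $\tau(16^n\eps)\le16^2C\tau(\eps)$.
\end{proof}

\section{Proof of the two main estimates}
\label{sec:estimates}

All the quantities introduced above are unchanged when the same invertible affine map is applied to all the sets. Given a direction $u$, we may therefore assume that
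\begin{equation}\label{eq:position}
 u=-e_n,\qquad|W|=1,\qquad\{0,e_n\}\subset W\subset\{0\le x_n\le1\}.
\end{equation}
In this position we drop the index $u$. The caps are the sets $W\cap\{x_n\le t\}$, and we regard the sections $S(t)$ as subsets of $\R^{n-1}$ containing the origin.

Let $b(v):=|S(t(v))|$, so that $t'(v)=1/b(v)$. The function $t\mapsto|S(t)|$ is log-concave, which means that $b$ is concave. Hence $b(v)/(1-v)$ is nondecreasing. Integrating $(1-s)t'(s)$ over $(0,v)$, we conclude that
\begin{equation}\label{eq:depth}
 (1-v)\,t'(v)\ \text{ is nonincreasing},
 \qquad
 (1-v)\,t'(v)\le\frac{t(v)}v.
\end{equation}

We begin by recording what the Kneser--S\"uss argument (see \cite[Sec.~7.1]{Schneider}) gives when the deficit is small. Let $A$ be either a convex body or a finite union of closed cubes with sides parallel to the axes. Assume that $|A|=1$ and $\min_Ax_n=0$. Let $T$ be the right-continuous increasing function on $[0,1]$ defined by
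\[
 |A\cap\{x_n\le T(v)\}|=v,\qquad T(1)=\max_Ax_n.
\]
It has finitely many jumps, of sizes $g_i$ at points $v_i$, and none if $A$ is convex. Between the jumps it is absolutely continuous, and $T'=1/a$, where $a(v)$ is the measure of the section of $A$ at height $T(v)$. We set
\[
 r:=\frac ba=\frac{T'}{t'},
 \qquad
 \psi:=\left(\frac{1+r^{-1/(n-1)}}2\right)^{n-1}\frac{1+r}2-1.
\]

\begin{lemma}
\label{lem:slicing}
Assume that $|\frac12(A+W)|\le1+\sigma$. Then $\psi\ge0$ and
\begin{equation}\label{eq:r}
 |r-1|\le6\sqrt\psi+5\cdot2^n\psi.
\end{equation}
If $m_i:=|W\cap\{t(v_i)\le x_n\le t(v_i)+g_i\}|$, then
\begin{equation}\label{eq:excess}
 \int_0^1\psi\,dv+2^{-n}\sum_im_i\le\sigma.
\end{equation}
Finally,
\begin{equation}\label{eq:tip}
 T(v)\le t\bigl(2^n(v+\sigma)\bigr)\qquad\text{whenever }2^n(v+\sigma)<1.
\end{equation}
\end{lemma}

\begin{proof}
The arithmetic--geometric mean inequality gives
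\[
 \psi\ge\frac{1+r}{2\sqrt r}-1=\frac{(\sqrt r-1)^2}{2\sqrt r}.
\]
If $r\le4$, it follows that $(r-1)^2\le36\psi$. If $r\ge4$, then $\psi\ge1/4$, and $r\le2^n(1+\psi)\le5\cdot2^n\psi$. This proves \eqref{eq:r}.

Set $M:=\frac12(A+W)$ and $z:=\frac12(T+t)$. The section of $M$ at height $z(v)$ contains the half-sum of the sections of $A$ and $W$ at heights $T(v)$ and $t(v)$. By the Brunn--Minkowski inequality in $\R^{n-1}$, its measure multiplied by $z'(v)$ is at least $1+\psi(v)$.

At a jump, take a point $p\in A$ at height $T(v_i^-)$. The part of $M$ between the heights $z(v_i^-)$ and $z(v_i)$ contains the half-sum of $p$ and of the slab which defines $m_i$. Its volume is thus at least $2^{-n}m_i$. Adding all the contributions gives \eqref{eq:excess}.

The same computation shows that the part of $M$ above the height $z(v)$ has volume at least $1-v$. The part below has then volume at most $v+\sigma$. It contains the half-sum of a lowest point of $A$ and of $W\cap\{x_n\le T(v)\}$. The latter set therefore has volume at most $2^n(v+\sigma)$, which is \eqref{eq:tip}.
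\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
We use the position \eqref{eq:position}. Let $A_k$ be the union of the closed dyadic cubes of side $2^{-k}$ which meet $A$, rescaled to have volume one. The barycenters and the support functions of the $A_k$ converge to those of $A$, and $\limsup_k|A_k+W|\le|A+W|$ by compactness. We may thus assume that $A$ is a finite union of cubes.

After translating $A$ so that $\min_Ax_n=0$, the quantity to be estimated is the absolute value of
\begin{equation}\label{eq:barycenter}
 (x_A-x_W)\cdot e_n=\int_0^1(T-t)\,dv=\int_{[0,1]}(1-v)\,d(T-t).
\end{equation}
By \eqref{eq:tip}, the interval $[0,v_0]$ contributes at most
\[
 \max\{T(v_0),t(v_0)\}\le t(4^{n+1}\sigma).
\]
By \eqref{eq:tip} in the opposite direction, the interval $[1-v_0,1]$ has mass at most one for $dT$, as it has for $dt$. It contributes at most $v_0$.

On $(v_0,1-v_0)$, by \eqref{eq:depth} and \eqref{eq:r}, the absolutely continuous part contributes at most
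\[
 \int_{v_0}^1(1-v)\,t'\,|r-1|\,dv
 \le6\int_{v_0}^1\sqrt\psi\;\frac{t(v)}v\,dv+5\cdot2^n\,\frac{t(v_0)}{v_0}\int_0^1\psi\,dv.
\]
For a jump in this interval, \eqref{eq:excess} gives $m_i\le v_0/2\le(1-v_i)/2$. Hence $g_i=t(v_i+m_i)-t(v_i)$, and \eqref{eq:depth} yields
\[
 (1-v_i)\,g_i\le2m_i\,\frac{t(v_0)}{v_0}.
\]
By \eqref{eq:excess}, the terms containing $t(v_0)/v_0$ add up to at most $\frac52t(v_0)$. The remaining integral is estimated by the Cauchy--Schwarz inequality and \eqref{eq:excess}.
\end{proof}

We turn to Proposition~\ref{prop:growth}. The next lemma describes a set of directions whose small caps lie inside a given cap.

\begin{lemma}
\label{lem:directions}
Let $\Gamma=\Gamma_u(t)$, with $u$ normalized by $w_\Gamma(u)=1$, and let
\[
 U:=\{u+\eta:\ w_\Gamma(\eta)\le1/4\}.
\]
Then $|U|\ge(c/n)^n/|\Gamma|$. Moreover, every $\xi\in U$ satisfies $\frac34\le w_\Gamma(\xi)\le\frac54$, $w_W(\xi)\le\frac5{4t}$, and
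\begin{equation}\label{eq:subcap}
 \{x\in W:\ x\cdot\xi\ge h_W(\xi)-\tfrac12\}\subset\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
The set $U$ is a translate of $\frac14(\Gamma-\Gamma)^\circ$. The volume bound follows from the Bourgain--Milman inequality $|L||L^\circ|\ge(c/n)^n$ for symmetric convex bodies~\cite{BM}, and from the Rogers--Shephard inequality $|\Gamma-\Gamma|\le4^n|\Gamma|$ (see \cite[Sec.~10.1]{Schneider}).

Place the origin at a point of $W$ where $x\cdot u$ is maximal. Then $tW\subset\Gamma=\{x\in W:x\cdot u\ge-1\}$, and the bounds on the widths follow. If $x\in W$ and $z:=-x\cdot u>1$, then $x/z\in\Gamma$. Hence $x\cdot\xi\le-z+z/4<-3/4$. Since $h_W(\xi)\ge0$, this proves \eqref{eq:subcap}.
\end{proof}

We now find a cap of small volume among these directions. We do so by averaging the Hessian determinant of the logarithmic Laplace transform, as in Klartag~\cite{Klartag}.

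\begin{lemma}
\label{lem:small-cap}
With the notation of Lemma~\ref{lem:directions}, for every $s\in(0,1/2]$ there exists $\xi\in U$ such that
\[
 |\{x\in\Gamma:\ x\cdot\xi\ge h_\Gamma(\xi)-s\}|\le(C_0s)^{(n+1)/2}\,|\Gamma|,
\]
where $C_0\ge2$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\Lambda(y):=\log\int_\Gamma e^{x\cdot y}\,dx$. The probability density $f_y(x):=e^{x\cdot y-\Lambda(y)}$ on $\Gamma$ has barycenter $\nabla\Lambda(y)\in\Gamma$ and covariance matrix $D^2\Lambda(y)$. In particular $\nabla\Lambda$ is injective. We claim that
\begin{equation}\label{eq:tilted}
 h_\Gamma(y)-\nabla\Lambda(y)\cdot y\le n.
\end{equation}
Indeed, place the origin at a point of $\Gamma$ where $x\cdot y$ is maximal. Then $\theta^ne^{\Lambda(\theta y)}=\int_{\theta\Gamma}e^{x\cdot y}\,dx$ is nondecreasing in $\theta$, and we differentiate at $\theta=1$.

Now place the origin at the barycenter of $\Gamma$, so that $w_\Gamma\le(n+1)h_\Gamma$. Let $y\in Y:=(n/s)U$. Then $w_\Gamma(y)\ge3n/(4s)$, and therefore $n\le2ns\,h_\Gamma(y)$. By \eqref{eq:tilted}, if $2ns<1$, the point $\nabla\Lambda(y)$ lies outside the interior of $(1-2ns)\Gamma$. In every case,
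\[
 \int_Y\det D^2\Lambda\,dy=|\nabla\Lambda(Y)|\le2n^2s\,|\Gamma|.
\]
By Lemma~\ref{lem:directions}, $|Y|\ge(c/s)^n/|\Gamma|$. Hence some $y=n\xi/s$, with $\xi\in U$, satisfies
\[
 \det D^2\Lambda(y)\le C^ns^{n+1}|\Gamma|^2.
\]
The entropy of $f_y$ is at least $-\log\max f_y$, and at most that of a Gaussian with the same covariance. Thus
\[
 \int_\Gamma e^{x\cdot y-h_\Gamma(y)}\,dx=\frac1{\max f_y}\le(2\pi e)^{n/2}\bigl(\det D^2\Lambda(y)\bigr)^{1/2}.
\]
The integrand is at least $e^{-n}$ on the cap in the statement, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\Gamma$ be a cap of relative volume $v$ and depth $\tau(v)$. Apply Lemma~\ref{lem:small-cap} with $s:=(v'/v)^{2/(n+1)}/C_0$. By \eqref{eq:subcap}, the cap of $\Gamma$ so obtained is also a cap of $W$. Its relative volume is at most $v'$, and its depth is $s/w_W(\xi)\ge\frac45s\,\tau(v)$. Therefore $\tau(v')\ge\frac45s\,\tau(v)$.
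\end{proof}

\section{Proof of the three-dimensional result}
\label{sec:three}

In this section $n=3$ and $0<\eps\le16^{-3}$. We start with some elementary properties of chains. In the position \eqref{eq:position}, convexity gives
\begin{equation}\label{eq:sections}
 \frac st\,S(t)\subset S(s)\subset\frac{1-s}{1-t}\,S(t)\qquad\text{for }0\le s<t<1.
\end{equation}
Consequently, for $s\le t\le1/2$,
\begin{equation}\label{eq:cap-volume}
 S(s)\subset2S(t),
 \qquad
 \tfrac13\,t\,|S(t)|\le v(t)\le4t\,|S(t)|.
\end{equation}
Iterating \eqref{eq:chain} and using \eqref{eq:cap-volume}, we see that along a chain
\begin{equation}\label{eq:geometric}
 t_k\le2^{1-m}\,t_{k+m},
 \qquad
 v(t_k)\le C\,2^{-m}\,v(t_{k+m}).
\end{equation}
Hence each dyadic interval contains a bounded number of the $v(t_k)$. Together with \eqref{eq:growth}, this gives the second inequality in
\begin{equation}\label{eq:R-bounds}
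 \max\left\{\frac14,\frac{\tau(\eps)^2}\eps\right\}
 \le\cR_W(\eps)\le
 C\sum_{j\ge0,\ 2^j\eps\le1}\frac{\tau(2^j\eps)^2}{2^j\eps}.
\end{equation}
The first one is obtained from chains with one element, since $\tau(\eps)\le\eps^{1/3}<1/2$.

The next lemma divides the scales into blocks. On each block, the sections of $W$ grow linearly in some direction, as they do near an edge.

\begin{lemma}
\label{lem:blocks}
Let $u\ne0$ and $0<s_0\le1/4$. There exist $s_0<s_1<\dots<s_N$, with $1/4<s_N\le1/2$, such that $s_0,\dots,s_{N-1}$ is a chain and, for every $k<N$, some unit vector $\eta\perp u$ satisfies
\begin{equation}\label{eq:edge}
 \frac{w_{S_u(s_k)}(\eta)}{s_k}\le4\,\frac{w_{S_u(s_{k+1})}(\eta)}{s_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
Given $s_k\le1/4$, let $s_{k+1}$ be the least $t\in(s_k,1/2]$ such that $D_u(s_k)/s_k\supset4D_u(t)/t$. If there is no such $t$, let $s_{k+1}:=1/2$. Then \eqref{eq:edge} holds in both cases, by the continuity of the sections. Moreover $s_{k+1}\ge2s_k$ by \eqref{eq:cap-volume}. We stop at the first index $N$ with $s_N>1/4$.
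\end{proof}

To treat one block, we keep track of the widths of the sections in the Kneser--S\"uss argument. The planar inequality used below is Bonnesen's.

\begin{lemma}
\label{lem:planar}
Let $F,F'\subset\R^3$ be convex bodies of equal volume $m$, and fix a family of parallel planes. Let $X_v$ and $Y_v$ be the sections of $F$ and $F'$ which leave volume $v$ on a given side. Let $p(v)$ and $q(v)$ be their widths in a fixed direction parallel to the planes. Then
\[
 \int_0^m\left(\frac{p+q}{2\sqrt{pq}}-1\right)dv\le|\tfrac12(F+F')|-m.
\]
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:slicing},
\[
 |\tfrac12(F+F')|\ge\frac18\int_0^m|X_v+Y_v|\left(\frac1{|X_v|}+\frac1{|Y_v|}\right)dv.
\]
Consider the chords orthogonal to the fixed direction. For $\theta\in[0,1]$, the chord of $X_v+Y_v$ at level $\theta(p+q)$ contains the sum of the chords of $X_v$ and $Y_v$ at levels $\theta p$ and $\theta q$. Integrating in $\theta$, we get
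\[
 |X_v+Y_v|\ge(p+q)\left(\frac{|X_v|}p+\frac{|Y_v|}q\right).
\]
By the Cauchy--Schwarz inequality, the integrand above is then at least $(p+q)(p^{-1/2}+q^{-1/2})^2\ge4(p+q)/\sqrt{pq}$.
\end{proof}

Slicing across an edge now controls the height of a whole block at once.

\begin{lemma}
\label{lem:frustum}
Let $F,F'\subset\R^3$ be convex bodies of equal volume, with widths $\ell,\ell'$ in the direction $e_3$, and let $E:=|\frac12(F+F')|-|F|$. Assume that the two horizontal faces $X,Y$ of $F$ are two-dimensional, and that $w_X(\eta)\ge\theta\,w_Y(\eta)$ for some horizontal unit vector $\eta$ and some $\theta\in(0,1]$. Then
\[
 (\ell-\ell')_+^2\le128\,\frac{\ell}{\theta\,|Y|}\,E.
\]
\end{lemma}

\begin{proof}
We may assume that $\ell'<\ell$ and $\eta=e_1$. After a shear, the projections of $X$ and $Y$ on the $x_1$-axis have the same midpoint. Let $I$ be the interval with this midpoint and with length $\frac12\theta\,w_Y(e_1)$.

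For $y\in I$, the plane $\{x_1=y\}$ meets $X$. By concavity, it cuts from $Y$ a chord of length at least $|Y|/(4w_Y(e_1))$. The corresponding section of $F$ has therefore vertical width $\ell$, and
\[
 |F\cap\{x_1\in I\}|\ge\frac{\theta\,\ell\,|Y|}{16}.
\]
Apply Lemma~\ref{lem:planar} to these planes and to the vertical widths. On a set of values of $v$ of measure at least $\theta\ell|Y|/16$ we have $p=\ell$ and $q\le\ell'$. There the integrand is at least $\frac18(1-\ell'/\ell)^2$, and the claim follows.
\end{proof}

We can now prove the upper bound in Theorem~\ref{thm:three}.

\begin{proposition}
\label{prop:three-upper}
One has $\Omega_W(\eps)\le C\sqrt{\eps\,\cR_W(\eps)}$.
\end{proposition}

\begin{proof}
Let $K\in\cA$ satisfy $\beta_W(K)\le\eps$, and fix a direction. We use the position \eqref{eq:position} and the notation of Lemma~\ref{lem:slicing}, with $A=K$ and $\sigma=6\eps$. By \eqref{eq:barycenter}, we have to estimate $\int_0^1(T-t)\,dv$.

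We first compare the sections. Fix a horizontal direction, and let $p(v)$ and $q(v)$ be the widths in this direction of the sections of $W$ and $K$ at heights $t(v)$ and $T(v)$. We claim that
\begin{equation}\label{eq:comparable}
 p(v)\simeq q(v)\qquad\text{for }2\sigma\le v\le7/8.
\end{equation}
By Lemma~\ref{lem:planar}, there exists $v'\in[v/2,v]$ at which $p+q\le4\sqrt{pq}$, so that $p(v')\simeq q(v')$. By \eqref{eq:depth}, $t'(s)/t(s)\le8/s$ for $s\le7/8$, and hence $t(v')\simeq t(v)$. By \eqref{eq:trivial}, $1-t(v)\ge c$. Then \eqref{eq:sections} gives $p(v')\simeq p(v)$. The same argument applies to the convex body $K$, and \eqref{eq:comparable} follows. Since the horizontal direction is arbitrary, we also have $a\simeq b$, that is $T'\simeq t'$, on $[2\sigma,7/8]$.

Apply Lemma~\ref{lem:blocks} with $s_0:=t(2\sigma)$, which is at most $1/4$ by \eqref{eq:trivial}. Let $F_k:=W\cap\{s_k\le x_3\le s_{k+1}\}$, and let $F_k'$ be the part of $K$ between the heights $T(v(s_k))$ and $T(v(s_{k+1}))$. These bodies have the same volume. Denote their heights by $\ell_k$ and $\ell_k'$, and set $E_k:=|\frac12(F_k+F_k')|-|F_k|$. The half-sums of these slabs, and those of the two pairs of remaining caps, have disjoint interiors and lie in $\frac12(K+W)$. By the Brunn--Minkowski inequality, $\sum_kE_k\le\sigma$.

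Fix $k$, and write $X:=S(s_k)$ and $Y:=S(s_{k+1})$. Let $2\theta:=\max_\eta w_X(\eta)/w_Y(\eta)$, so that $\theta\le1$ by \eqref{eq:cap-volume}. By John's theorem, after an area-preserving linear map all the widths of $Y$ are $\simeq|Y|^{1/2}$. By \eqref{eq:edge}, $X$ then lies in a rectangle with sides $C(s_k/s_{k+1})|Y|^{1/2}$ and $C\theta|Y|^{1/2}$. Together with \eqref{eq:cap-volume}, this gives
\[
 \frac{\ell_k}{\theta\,|Y|}\le\frac{s_{k+1}}{\theta\,|Y|}\le C\,\frac{s_k}{|X|}\le C\rho(s_k).
\]
By \eqref{eq:comparable}, the height and the faces of $F_k'$ are comparable with those of $F_k$. We may thus apply Lemma~\ref{lem:frustum} to $(F_k,F_k')$, and also to $(F_k',F_k)$ with $c\theta$ in place of $\theta$. We obtain $|\ell_k-\ell_k'|\le C\sqrt{E_k\,\rho(s_k)}$, and hence
\[
 \sum_{k<N}|\ell_k-\ell_k'|\le C\sqrt{\eps\,\cR_W(\eps)}.
\]
By \eqref{eq:tip} and \eqref{eq:growth}, both $T(2\sigma)$ and $t(2\sigma)$ are at most $C\tau(\eps)$. Setting $\bar v:=v(s_N)$ and using \eqref{eq:R-bounds}, we conclude that
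\[
 |T(\bar v)-t(\bar v)|\le C\sqrt{\eps\,\cR_W(\eps)}.
\]
Finally, $1/64\le\bar v\le7/8$ by \eqref{eq:trivial}, and $v(1-v)t'(v)\le1$ by \eqref{eq:depth}. Thus \eqref{eq:r} and \eqref{eq:excess} give
\[
 \left|\int_0^1(T-t)\,dv-\bigl(T(\bar v)-t(\bar v)\bigr)\right|
 \le64\int_0^1v(1-v)\,t'\,|r-1|\,dv\le C\sqrt\eps.
\]
Since $\cR_W(\eps)\ge1/4$, the proof is complete.
\end{proof}

For the lower bound we move the supporting planes of $W$ inwards by a sum of cut-off functions, one for each cap of a chain. For the ball this is the logarithmic profile of \cite{Fuglede} and \cite{BCP}. Since $W$ need not be smooth, we compute the cost on approximating polytopes.

We recall the classical formulas for this purpose (see \cite[Sec.~5.1 and~7.3]{Schneider}). Let $\mathcal V(h)$ be the volume of a polytope $\{y\in\R^3:\ y\cdot\nu_i\le h_i\text{ for all }i\}$ with nonempty interior, where the $\nu_i$ have distinct directions. Then $\mathcal V$ is of class $C^1$, and $\partial_i\mathcal V$ is the area of the $i$-th face divided by $|\nu_i|$. If no four of the planes $\{y\cdot\nu_i=h_i\}$ have a common point, then $\mathcal V$ is a polynomial near $h$. In this case, for $i\ne j$, the derivative $c_{ij}:=\partial_{ij}\mathcal V$ is the length of the edge common to the faces $i$ and $j$ divided by $|\nu_i\times\nu_j|$, and is zero if there is no such edge. Translation invariance gives
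\begin{equation}\label{eq:translation}
 \sum_j\partial_{ij}\mathcal V\;\nu_j=0\qquad\text{for every }i.
\end{equation}

\begin{proposition}
\label{prop:three-lower}
One has $\omega_W(\eps)\ge c\sqrt{\eps\,\cR_W(\eps)}$.
\end{proposition}

\begin{proof}
Fix a direction and a chain $t_1<\dots<t_N$ with $v(t_1)\ge\eps$. We use the position \eqref{eq:position}, and we write the points as $(x,z)\in\R^2\times\R$. Set
\[
 \rho_k:=\rho(t_k),\qquad R:=\sum_k\rho_k,\qquad\kappa:=c_0\sqrt{\eps/R},
\]
where $c_0\le1/3$ is a small absolute constant. The constants $C$ below do not depend on $c_0$. By Propositions~\ref{prop:growth} and~\ref{prop:competitor}, $\omega_W(\eps)\ge c\sqrt\eps$. We may therefore assume that $R$ exceeds a large absolute constant.

\emph{Step 1: the competitor.} Let $H(\xi):=h_W(\xi,-1)$ for $\xi\in\R^2$, so that $H\ge0$ and $H(0)=0$. Consider the symmetric convex sets
\[
 U_k:=\{\xi\in\R^2:\ w_{S(t_k)}(\xi)\le t_k/2\}.
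\]
They satisfy
\begin{equation}\label{eq:Uk}
 U_k\subset\tfrac12U_{k+1},
 \qquad
 |U_k|\ge c\,\frac{t_k^2}{|S(t_k)|}\ge c\,t_k\rho_k,
 \qquad
 H\le t_k\ \text{ on }U_k.
\end{equation}
The first property is \eqref{eq:chain}, and the second follows from John's theorem and \eqref{eq:cap-volume}. For the third, let $\xi\in U_k$ and $(x,z)\in W$. By \eqref{eq:sections}, $x\cdot\xi\le z/2$ if $z\ge t_k$, and $x\cdot\xi\le t_k$ if $z\le t_k$.

Let $\|\cdot\|_k$ be the norm with unit ball $U_k$. Let $\chi$ be equal to $1$ on $[0,1/2]$, equal to $0$ on $[3/4,\infty)$, and affine in between. We define
\[
 \phi_k(\xi):=\kappa\rho_k\,\chi(\|\xi\|_k),
 \qquad
 \varphi:=\sum_k\phi_k,
 \qquad
 \lambda:=\varphi(0)=\kappa R.
\]
The closed annuli $\{1/2\le\|\xi\|_k\le3/4\}$, outside which the $\phi_k$ are locally constant, are disjoint. Moreover $\kappa\rho_k\le c_0\sqrt{\eps\rho_k}\le c_0t_k$, and $\sum_{j\le k}t_j\le3t_k$ by \eqref{eq:geometric}. Hence $\lambda\le1/2$ and
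\begin{equation}\label{eq:phi}
 0\le\lambda-\varphi\le t_k\qquad\text{on }U_k.
\end{equation}
The competitor is
\[
 K_0:=\{(x,z)\in W:\ x\cdot\xi-z\le H(\xi)-\varphi(\xi)\text{ for all }\xi\in\R^2\}.
\]
It contains a neighborhood of $(0,1)$ in $W$, and it lies in $\{\lambda\le z\le1\}$.

\emph{Step 2: approximation by polytopes.} Take finitely many vectors $\nu_i$ with distinct directions, and numbers $h_i>h_W(\nu_i)$. The vectors with negative third coordinate are normalized as $\nu_i=(\xi_i,-1)$, and we denote the set of their indices by $J$. The others are unit vectors. Set $\varphi_i:=\varphi(\xi_i)$ for $i\in J$, and $\varphi_i:=0$ otherwise. For $s\in[0,1]$, let
\[
 Q_s:=\{y:\ y\cdot\nu_i\le h_i-s\varphi_i\text{ for all }i\},
 \qquad V(s):=|Q_s|,
 \qquad H_s(\xi):=h_{Q_s}(\xi,-1).
\]
We choose the $h_i$ generic, so that four of the planes have a common point only for finitely many $s$. Then $V$ is of class $C^1$ and piecewise polynomial. As the directions become dense and $\max_i(h_i-h_W(\nu_i))\to0$, we have $Q_0\to W$ and $Q_1\to K_0$.

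The point $(0,s\lambda)$ belongs to $Q_s$, so $H_s\ge-s\lambda$. Since $H_s$ is convex and $H_s(\xi_i)\le h_i-s\varphi_i$, we also have $H_s\le H-s\varphi+o(1)$ on $U_N$, uniformly in $s$. By \eqref{eq:Uk} and \eqref{eq:phi}, for a sufficiently fine approximation,
\begin{equation}\label{eq:osc}
 \operatorname*{osc}_{U_k}H_s\le3t_k\qquad\text{for all $k$ and $s$.}
\end{equation}

\emph{Step 3: the derivatives of the volume.} The third component of \eqref{eq:translation} gives $\partial_{ii}\mathcal V\ge-\sum_{j\in J\setminus\{i\}}c_{ij}$ for $i\in J$. Therefore, for all but finitely many $s$,
\[
 -V''(s)\le\sum_{\substack{i,j\in J\\ i<j}}c_{ij}(\varphi_i-\varphi_j)^2\le\sum_k\mathcal E_k,
\]
where
\[
 \mathcal E_k:=\sum_{\substack{i,j\in J\\ i<j}}c_{ij}\int_0^1\Bigl(\frac d{d\theta}\,\phi_k\bigl(\xi_i+\theta(\xi_j-\xi_i)\bigr)\Bigr)^2d\theta.
\]
Here we used the Cauchy--Schwarz inequality and the disjointness of the annuli. Similarly,
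\[
 -V'(s)\le\sum_k\kappa\rho_k\,\mathcal M_k,
 \qquad
 \mathcal M_k:=\sum_{i\in J,\ \xi_i\in\frac34U_k}\partial_i\mathcal V.
\]

The numbers $\mathcal E_k$ and $\mathcal M_k$ are invariant under area-preserving linear changes of $x$, acting dually on $\xi$. For each $k$ separately, we may thus assume that $U_k$ lies between the centered disks of radii $\varrho$ and $2\varrho$. By \eqref{eq:Uk}, $\varrho^2\ge c\,t_k\rho_k$. By \eqref{eq:osc} and convexity, $|\nabla H_s|\le Ct_k/\varrho$ on $\frac78U_k$.

For $i\in J$, the number $\partial_i\mathcal V$ is the area of the horizontal projection of the $i$-th face, which is the subdifferential $\partial H_s(\xi_i)$. These projections have disjoint interiors, so
\[
 \mathcal M_k\le C\,\frac{t_k^2}{\varrho^2}\le C\,\frac{t_k}{\rho_k}.
\]
If the faces $i,j\in J$ share an edge, the gradient of $H_s$ jumps across the segment $[\xi_i,\xi_j]$ by the horizontal projection of this edge, which has length $c_{ij}|\xi_i-\xi_j|$. Hence the distributional Laplacian of $H_s$ satisfies
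\[
 \sum_{\substack{i,j\in J\\ i<j}}c_{ij}\,|\xi_i-\xi_j|\;\cH^1\bigl([\xi_i,\xi_j]\cap\tfrac34U_k\bigr)\le\Delta H_s\bigl(\tfrac34U_k\bigr)\le Ct_k.
\]
The last inequality follows by testing with a cut-off function supported in $\frac78U_k$. Since $\phi_k$ has Lipschitz constant at most $4\kappa\rho_k/\varrho$, we get $\mathcal E_k\le C\kappa^2\rho_k^2t_k/\varrho^2\le C\kappa^2\rho_k$. Summing over $k$, we conclude that
\begin{equation}\label{eq:derivatives}
 0\le-V'(s)\le C\kappa,
 \qquad
 -V''(s)\le C\kappa^2R=Cc_0^2\,\eps.
\end{equation}

\emph{Step 4: conclusion.} By Euler's identity for $\mathcal V$ and by \eqref{eq:derivatives},
\[
\begin{aligned}
 P_W(Q_1)\le\sum_ih_i\,\partial_i\mathcal V
 &=3V(1)-V'(1)\\
 &=2V(1)+V(0)-\int_0^1s\,V''(s)\,ds
 \le2V(1)+V(0)+Cc_0^2\,\eps.
\end{aligned}
\]
We pass to the limit and write $|K_0|=1-m$. Then $0\le m\le C\kappa$ and
\[
 P_W(K_0)\le3-2m+Cc_0^2\,\eps.
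\]
Let $K:=(1-m)^{-1/3}K_0\in\cA$. Since $3(1-m)^{2/3}\ge3-2m-Cm^2$ and $m^2\le Cc_0^2\eps$, we have $\delta_W(K)\le Cc_0^2\eps\le\eps$ for small $c_0$. By \eqref{eq:width}, and because $R$ is large,
\[
 2\lambda_*(K)\ge\lambda-m\ge\kappa(R-C)\ge\tfrac12c_0\sqrt{\eps R}.
\]
Taking the supremum over all chains proves the claim.
\end{proof}

Theorem~\ref{thm:three} follows from Propositions~\ref{prop:three-upper} and~\ref{prop:three-lower}, since $\omega_W\le\Omega_W$.

\section{Proof of the geometric consequences}
\label{sec:corollary}

It remains to estimate $\tau$ and $\cR_W$ in the cases covered by Corollary~\ref{cor:main}. We first note a lower bound for $\cR_W$ when $n=3$. Let $|u|=1$, set $L(t):=\diam S_u(t)/\sqrt t$, and apply Lemma~\ref{lem:blocks} with $s_0=t_u(\eps)\le\eps^{1/3}$. By \eqref{eq:edge}, $S_u(s_k)$ lies in a rectangle with sides $L(s_k)\sqrt{s_k}$ and $4L(s_{k+1})s_k/\sqrt{s_{k+1}}$. Hence \eqref{eq:cap-volume} gives
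\begin{equation}\label{eq:R-lower}
 \cR_W(\eps)\ge c\,\frac{|W|}{w_W(u)}\sum_{k<N}\frac{\sqrt{s_{k+1}/s_k}}{L(s_k)\,L(s_{k+1})}.
\end{equation}
Below, constants with a subscript may depend on that subscript and on $n$.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) By \eqref{eq:trivial} and Proposition~\ref{prop:growth}, $c\,v^{2/(n+1)}\le\tau(v)\le v^{1/n}$. A cap of $B$ of Euclidean height $s\le1$ contains a cone of height $s$ and radius $\sqrt s$, so its relative volume is at least $s^{(n+1)/2}/(2n)$. Thus $\tau(v)\simeq v^{2/(n+1)}$ for the ball. This proves (i) for $n\ge4$, and by \eqref{eq:R-bounds} it proves the upper bounds for $n=3$.

For the lower bound when $n=3$, we may assume by John's theorem that $B\subset W\subset3B$. Let $u$ be the direction of a point of $W$ farthest from the origin. Then $L\le C$, and \eqref{eq:R-lower} gives
\[
 \cR_W(\eps)\ge c\sum_{k<N}\log\frac{s_{k+1}}{s_k}\ge c\log\frac1{4\eps^{1/3}}\ge c\,|\log\eps|.
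\]

(ii) Assume that $\mu_W\ge\gamma\cH^{n-1}$. Let $\Gamma$ be a cap of depth $t$, let $U$ be as in Lemma~\ref{lem:directions}, and let $\Sigma$ be the radial projection of $U$ on the sphere. By \eqref{eq:subcap}, $\mu_W=\mu_\Gamma$ on $\Sigma$. Since $\Gamma-\Gamma$ lies in a translate of $(n+1)\Gamma$,
\[
 \gamma\int_\Sigma w_\Gamma\,d\cH^{n-1}\le\int_{\mathbb S^{n-1}}w_\Gamma\,d\mu_\Gamma\le n(n+1)|\Gamma|.
\]
On $U$ we have $\frac34\le w_\Gamma\le\frac54$ and $|\xi|\le C_W/t$. Using polar coordinates, we get
\[
 \int_\Sigma w_\Gamma\,d\cH^{n-1}\ge\int_U\frac{w_\Gamma(\xi)}{|\xi|^{n+1}}\,d\xi\ge c_W\,\frac{t^{n+1}}{|\Gamma|}.
\]
Thus $|\Gamma|^2\ge c_W\gamma\,t^{n+1}$, that is $\tau(v)=O(v^{2/(n+1)})$. We conclude by Theorem~\ref{thm:high} if $n\ge4$, and by Theorem~\ref{thm:three} and \eqref{eq:R-bounds} if $n=3$.

Conversely, assume that $\omega_W=O(\omega_B)$. By Aleksandrov's theorem, $h_W$ is twice differentiable at almost every $u\in\mathbb S^{n-1}$, and the determinant $f(u)$ of its Hessian on $u^\perp$ is the density of the absolutely continuous part of $\mu_W$ (see~\cite{Hug}). It is enough to bound $f$ from below.

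Fix such a direction $u$ and a number $\alpha>0$ with $\alpha^{n-1}>f(u)$. After a translation and a volume-preserving linear map of $u^\perp$, we have $h_W(u)=0$ and $h_W(u+\xi)\le\frac\alpha2|\xi|^2$ for small $\xi\perp u$. Let $x-zu\in W$, with $x\perp u$ and $z>0$ small. Choosing $\xi$ parallel to $x$ and of length $\sqrt{2z/\alpha}$, we find
\begin{equation}\label{eq:paraboloid}
 |x|\le\sqrt{2\alpha z}.
\end{equation}
Hence $v_u(t)\le C_W\alpha^{(n-1)/2}t^{(n+1)/2}$ for small $t$. If $n\ge4$, Theorem~\ref{thm:high} gives $v_u(t)\ge c_Wt^{(n+1)/2}$, and so $\alpha\ge c_W$.

If $n=3$, then \eqref{eq:paraboloid} gives $L^2\le C_W\alpha$ on some interval $(0,t_0]$ with $t_0\le1/4$. In particular $L$ is bounded on $(0,1/2]$. Each term of \eqref{eq:R-lower} with $s_{k+1}\le t_0$ is at least $c_W\alpha^{-1}\log(s_{k+1}/s_k)$. The term with $s_k\le t_0<s_{k+1}$ satisfies the same bound up to an additive constant independent of $\eps$, because the square root grows faster than the logarithm. Therefore
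\[
 \liminf_{\eps\to0}\frac{\cR_W(\eps)}{|\log\eps|}\ge\frac{c_W}\alpha,
\]
and Theorem~\ref{thm:three} gives again $\alpha\ge c_W$. In both cases $f$ is bounded from below.

(iii) If $u$ is interior to the normal cone at a vertex, then $\diam\Gamma_u(t)=O(t)$. Hence $\tau(v)\ge c_Wv^{1/n}$, and $\omega_W(\eps)\ge c_W\eps^{1/n}$ by Proposition~\ref{prop:competitor}.

Conversely, suppose that $\omega_W(\eps)$ is not $o(\eps^{1/n})$. By the two theorems and \eqref{eq:R-bounds}, $\tau(v)$ is not $o(v^{1/n})$. Thus there are caps $\Gamma_k=\Gamma_{u_k}(t_k)$, with $|u_k|=1$ and $t_k\to0$, of volume $O(t_k^n)$. Since $\Gamma_k$ is convex and contains a translate of $t_kW$, its diameter is $O(t_k)$. Let $p_k\in W$ maximize $x\cdot u_k$. For $x\in W\setminus\Gamma_k$ the segment $[p_k,x]$ crosses the base of $\Gamma_k$, so
\[
 |x-p_k|\le M\,(p_k-x)\cdot u_k,
\]
with $M$ independent of $k$ and $x$. Along a subsequence $p_k\to p$ and $u_k\to u$, and the same inequality holds for $p$, $u$ and every $x\in W$. Hence $p$ is a vertex.

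(iv) The case $p=1$ follows from (i) and the proof of (iii). Let $1<p<\infty$ and $q:=\min\{p,2\}$. The boundary of $W$ is of class $C^{1,q-1}$, so the base of every cap of small depth $t$ contains a disk of radius $c_pt^{1/q}$. Hence $v_u(t)\ge c_pt^{1+(n-1)/q}$. For $p\le2$ this order is attained at $u=e_1$. The claim follows from the two theorems, \eqref{eq:R-bounds} and (i).
\end{proof}

\end{document}
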